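# Reference generic terminal ingredients for nonlinear MPC with references on the constraint boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) for tracking a compact family of reachable references of a continuously differentiable discrete-time system. Existing reference generic designs of the terminal cost and terminal set require the references to stay in the interior of the constraint set. We admit active constraints by using a truncated cone with apex at the reference as terminal set. Given such ingredients, an exponentially weighted MPC scheme converges exponentially from every feasible initial state, for every horizon.

We prove two converse results. Under a constraint qualification, polyhedral ingredients giving uniform exponential stability exist if and only if some causal controller achieves uniform local exponential tracking within the constraints. If tracking is only required from one side, our first-order conditions have an ellipsoidal solution with finite memory if and only if some causal controller tracks robustly against small model errors.

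For convex input constraints with a strictly feasible point, saturation is no obstacle in two cases: periodic references that satisfy the usual Lyapunov inequality, and arbitrary references with finite preview, provided the linearization is controllable with invertible state matrix.

## I. Introduction

Feasibility and stability of MPC are commonly enforced through a terminal cost and a terminal set [2]. Köhler, Müller and Allgöwer [1] showed that one offline computation can supply these ingredients for a whole family of references. Their tracking theorem [1, Thm. 1] assumes that all references lie in the interior of the constraint set.

This excludes many references of interest, since time-optimal maneuvers and economically optimal orbits typically saturate an input or touch a state bound. The restriction is tied to the shape of the terminal set. An ellipsoid centered at the reference, together with its linear feedback, must fit into the remaining distance to the constraints, and it collapses as this distance vanishes. On the boundary, no neighborhood of the reference need be a valid terminal set (Section V-A). We determine which sets can be used instead, and when they exist.

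### Related work

The design for one setpoint [3] was extended to given trajectories in [4], [5] and to families of references in [1]. In [6], the terminal set size is optimized online, which permits operation close to the constraints. The survey [7] states abstract terminal conditions that do not exclude active constraints. Its constructions of quadratic terminal ingredients assume strictly feasible references, and it lists small terminal sets among the open issues.

Active constraints have been studied mainly for one fixed equilibrium. Linear MPC is treated in [8], [9]. The closest geometric precedents are the polyhedral and semi-ellipsoidal invariant sets of [10], [11] for linear systems. Smirnov [12] stabilizes equilibria of nonlinear systems through first approximations with conic constraints. Shifted and scaled terminal sets appear in tracking with artificial references [13], [14].

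Without active constraints, converse theorems for switched and parameter-varying linear systems provide polyhedral Lyapunov functions [15] and quadratic ones with memory [16], [17]. Contracting cones for autonomous switched systems are studied in [18], [19]. Our converse results follow these lines of thought. What is new here is the treatment of constraints that become active and inactive along an unknown reference of a nonlinear system.

### Contribution

We extend the tracking theorem and the terminal design of [1] to references on the boundary, with constants that do not depend on the distance to the constraints.

1. A first-order *certificate* yields conic terminal ingredients (Lemma 1), and these yield exponential convergence for every horizon (Theorem 1). In the ellipsoidal case, the design adds convex constraints offline and one scalar variable online (Lemma 2).
2. Certificates exist for three classes of problems (Theorem 2). In particular, for periodic references and convex input constraints with a strictly feasible point, the matrix inequality of [1] alone provides conic ingredients, however the reference saturates.
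3. Under a constraint qualification, the interior assumption and the terminal assumption of [1, Thm. 1] are replaced by a condition that is necessary and sufficient for uniform local exponential tracking (Theorem 3).
4. Ellipsoidal certificates with finite memory exist exactly when robust one-sided tracking is possible (Theorem 4).

The closed-loop argument in Theorem 1 is standard. The main results are the existence statements in Theorems 2–4.

### Outline

Section II describes the MPC scheme. Section III constructs terminal ingredients, and Section IV shows that the conditions are necessary. Section V gives two analytic examples, and Section VI concludes.

## II. Reference tracking model predictive control

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\mathbf 1$ for the vector of ones. The symbol $\preceq$ denotes the semidefinite order, while $\le$ is entrywise. Products of metric spaces carry the maximum metric. A superscript $+$ denotes evaluation at the successor $\theta^+$ introduced below.

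### B. Setup

The system and its constraints are
$$x(t+1)=f(x(t),u(t)),\qquad (x(t),u(t))\in\mathcal Z=\{z\in\mathbb R^{n+m}\mid g_j(z)\le0,\ j=1,\dots,q\}.\tag{1}$$
Throughout, $f$ and the $g_j$ are continuously differentiable and $\mathcal Z$ is compact. The information about the reference is collected in a variable $\theta$.

**Assumption 1.** The set $\Theta$ is a compact metric space, $\mathcal G\subseteq\Theta\times\Theta$ is closed, and each $\theta\in\Theta$ has a successor $\theta^+$ with $(\theta,\theta^+)\in\mathcal G$. The map $r=(x_r,u_r):\Theta\to\mathcal Z$ is continuous, and $x_r(\theta^+)=f(r(\theta))$ for all $(\theta,\theta^+)\in\mathcal G$.

A sequence $\theta(\cdot)$ is *admissible* if its consecutive pairs lie in $\mathcal G$. The setting of [1] is $\theta=r$ with $r(\Theta)\subseteq\operatorname{int}\mathcal Z$, after discarding points from which no infinite reference starts.

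**Remark 1.** *Preview $L$* means that $\theta(t)$ is replaced by $(\theta(t),\dots,\theta(t+L))$. *Memory $M$* means that it is replaced by the window $(\theta(\max\{0,t-M\}),\dots,\theta(t))$, where windows of different lengths form separate components. Both replacements preserve Assumption 1.

The errors are $e=x-x_r$, $v=u-u_r$ and $\zeta=(e,v)$. The stage cost is $\ell(x,u,\theta)=\|e\|_Q^2+\|v\|_R^2$ with $Q,R\succ0$.

### C. Terminal cost and terminal set

**Assumption 2.** There are constants $\omega>1$ and $\alpha,c_u,\kappa>0$, unit vectors $a(\theta)$, a control law $k_f$, and a function $V_f:\mathbb R^n\times\Theta\to[0,\infty]$, lower semicontinuous in $x$, with the following properties. For all $(\theta,\theta^+)\in\mathcal G$ and $x\in\mathcal X_f(\theta):=\{x\mid V_f(x,\theta)\le\alpha\}$, the input $u=k_f(x,\theta)$ satisfies
$$(x,u)\in\mathcal Z,\qquad \omega V_f(f(x,u),\theta^+)\le V_f(x,\theta)-\ell(x,u,\theta).\tag{2}$$
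Moreover,
$$V_f(x_r(\theta)+e,\theta)\le c_u\|e\|^2\quad\text{for all } e\in\mathcal C(\theta):=\{s(a(\theta)+y)\mid s\ge0,\ \|y\|\le\kappa\}.\tag{3}$$

The ingredients are called *full* if $\kappa>1$, so that $\mathcal C(\theta)=\mathbb R^n$.

Condition (3) rules out a terminal equality constraint, since $\mathcal X_f(\theta)$ must contain a cone of fixed opening and height. Ingredients satisfying [1, Ass. 2] become full ingredients in this sense if $V_f$ and $\alpha$ are doubled and $\omega$ is taken close to one.

### D. Preliminary results

At time $t$, the controller solves
$$\begin{aligned}V(t)=\min_{u(\cdot|t)}\ &\sum_{k=0}^{N-1}\omega^k\ell(x(k|t),u(k|t),\theta(t+k))+\omega^NV_f(x(N|t),\theta(t+N))\\ \text{s.t. }&x(0|t)=x(t),\quad x(k+1|t)=f(x(k|t),u(k|t)),\\ &(x(k|t),u(k|t))\in\mathcal Z,\quad x(N|t)\in\mathcal X_f(\theta(t+N)),\end{aligned}\tag{4}$$
and applies the first input of a minimizer. If (4) is feasible, a minimizer exists by compactness and lower semicontinuity. Exponential weights are a classical device [20]. We use them because $V$ need not have a quadratic upper bound outside the cone.

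**Theorem 1.** *Let Assumptions 1 and 2 hold and let $N\ge1$. There is a constant $C$ such that, for every admissible sequence:*

*(a) If (4) is feasible at $t=0$, it remains feasible, the constraints hold, and $\|\zeta(t)\|\le C\omega^{-t/2}$.*

*(b) If in addition $e(0)\in\mathcal C(\theta(0))$, then $\|\zeta(t)\|\le C\omega^{-t/2}\|e(0)\|$.*

*(c) Problem (4) is feasible whenever $e(0)\in\mathcal C(\theta(0))$ and $\|e(0)\|^2\le\alpha/c_u$.*

*For full ingredients, $e=0$ is therefore uniformly exponentially stable. In that case, exponential stability also holds with $\omega$ replaced by $1$ in (4).*

*Proof.* Shift a minimizer and append $k_f$. By (2), this candidate is feasible at time $t+1$, and
$$\omega V(t+1)\le V(t)-\ell(x(t),u(t),\theta(t)).$$
Hence $\sum_t\omega^t\ell(x(t),u(t),\theta(t))\le V(0)$. Compactness gives a uniform bound $V(0)\le\bar V$, which proves (a).

For $e(0)$ as in (c), repeated use of $k_f$ is feasible and gives $V(0)\le V_f(x(0),\theta(0))\le c_u\|e(0)\|^2$. For larger $e(0)$, we have $V(0)\le(\bar Vc_u/\alpha)\|e(0)\|^2$. This proves (b) and (c).

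For full ingredients, the same arguments with weight $1$ give $V(t)\le c_v\|e(t)\|^2$ at all times, for some $c_v$. Thus $V(t+1)\le(1-\lambda_{\min}(Q)/c_v)V(t)$, and $\ell\le V$ gives the last claim. ∎

## III. Reference generic offline computations

### A. Sufficient conditions based on the linearization

Let $D(\theta)=(A(\theta)\ \ B(\theta))$ be the Jacobian of $f$ at $r(\theta)$, and let the row $G_j(\theta)$ be that of $g_j$. For $\beta\ge0$, define
$$\mathcal I_\beta(\theta)=\{j\mid g_j(r(\theta))\ge-\beta\},$$
and let $\mathcal G_\beta$ be the set of pairs within distance $\beta$ of $\mathcal G$. Thus $\mathcal I_0$ is the active set.

With a family of nonempty convex sets $\mathcal T(\theta)\subset\mathbb R^{n+m}$ we associate the convex sets
$$S(\theta)=\{se\mid 0\le s\le1,\ (e,v)\in\mathcal T(\theta)\}.$$

**Definition 1.** The family $\mathcal T$ is a *certificate* if its sets are compact and Hausdorff continuous in $\theta$, each $S(\theta)$ has interior points, and
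$$D(\theta)\zeta\in\operatorname{int}S(\theta^+),\qquad G_j(\theta)\zeta<0\tag{5}$$
for all $(\theta,\theta^+)\in\mathcal G$, $\zeta\in\mathcal T(\theta)$ and $j\in\mathcal I_0(\theta)$. A certificate is

- *full* if $0\in\operatorname{int}S(\theta)$ for all $\theta$;
- *polyhedral* if $\mathcal T(\theta)$ is the convex hull of finitely many continuous functions of $\theta$;
- *ellipsoidal* if, for continuous $P(\theta)\succ0$, $K(\theta)$ and $d(\theta)=(d_x(\theta),d_u(\theta))$,
$$\mathcal T(\theta)=\{d(\theta)+(y,K(\theta)y)\mid\|y\|_{P(\theta)}\le1\}.\tag{6}$$

We say that a family, not necessarily continuous, has *margin* $\beta>0$ if every $\zeta\in\mathcal T(\theta)$ satisfies
$$D(\theta)\zeta+\beta\mathbb B\subseteq S(\theta^+)\quad\forall(\theta,\theta^+)\in\mathcal G_\beta,\qquad G_j(\theta)\zeta\le-\beta\quad\forall j\in\mathcal I_\beta(\theta).\tag{7}$$

**Lemma 1.** *Let Assumption 1 hold. Every certificate has a margin. It satisfies Assumption 2 with*
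$$V_f(x,\theta)=c\,\gamma(x-x_r(\theta),\theta)^2,\qquad\gamma(e,\theta)=\inf\{s\ge0\mid e\in sS(\theta)\},\qquad\alpha=c\bar s^2,$$
*for suitable $c,\bar s>0$. A full certificate gives full ingredients.*

*Proof.* **Part I: Margin.** The support function $\psi(\theta,y)$ of $S(\theta)$ is continuous. The minimum of $\psi(\theta^+,y)-y^\top D(\theta)\zeta$ over $\|y\|=1$ and $\zeta\in\mathcal T(\theta)$ is continuous on $\Theta\times\Theta$ and positive on $\mathcal G$. Likewise, $\max_{\zeta\in\mathcal T(\theta)}G_j(\theta)\zeta$ is continuous, and it is negative where $g_j(r(\theta))=0$. Compactness gives (7) for small $\beta$.

After decreasing $\beta$, each $S(\theta)$ contains a ball of radius $3\beta$, and in the full case it contains $\beta\mathbb B$. Let $b$ bound the norm of the elements of all $\mathcal T(\theta)$.

**Part II: Decrease and constraints.** Put $\lambda=2b/(2b+\beta)<1$. For $s>0$, we claim that
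$$y+\tfrac12\beta s\mathbb B\subseteq sS(\theta)\quad\Longrightarrow\quad\gamma(y,\theta)\le\min\{\lambda s,\ 2\|y\|/\beta\}.\tag{8}$$
Indeed, for $y\ne0$ the point $(1+\beta s/(2\|y\|))y$ lies in $sS(\theta)$. Hence $\gamma(y,\theta)\le s\|y\|/(\|y\|+\beta s/2)$, and $\|y\|\le bs$.

Choose $\bar s$ so small that, for $\|\zeta\|\le b\bar s$ and all $\theta$, the first-order Taylor remainders of $f$ and $g_j$ at $r(\theta)$ are at most $\beta\|\zeta\|/(4b)$, and $|g_j(r+\zeta)-g_j(r)|\le\beta$.

Let $s=\gamma(e,\theta)\le\bar s$. By compactness and minimality of $s$, there is $v$ with $\zeta=(e,v)\in s\mathcal T(\theta)$. Set $k_f=u_r+v$. Then $g_j(r+\zeta)\le g_j(r)-\frac34\beta s\le0$ for $j\in\mathcal I_\beta(\theta)$. The other constraints hold by the choice of $\bar s$.

The next error $e^+=f(r+\zeta)-f(r)$ is within $\beta s/4$ of $D\zeta$. So (7) and (8) give $\gamma(e^+,\theta^+)\le\lambda s$. Also, $\ell\le c_\ell s^2$ with $c_\ell=b^2\max\{\|Q\|,\|R\|\}$. Thus (2) holds for any $\omega\in(1,\lambda^{-2})$ and $c=c_\ell/(1-\omega\lambda^2)$. The sublevel sets $sS(\theta)$ of $\gamma$ are closed, so $V_f$ is lower semicontinuous.

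**Part III: Cone.** By Part I, $S(\theta)$ contains a ball $a_0+\beta\mathbb B$ with $2\beta\le\|a_0\|\le b$. If $e\in s(a_0+\beta\mathbb B)$, then $\gamma(e,\theta)\le s\le\|e\|/\beta$. This gives (3) with $a=a_0/\|a_0\|$, $\kappa=\beta/b$ and $c_u=c/\beta^2$. In the full case, $\gamma(e,\theta)\le\|e\|/\beta$ for all $e$. ∎

### B. A convex procedure

The matrix inequality of [1, Lemma 1] implies that there are continuous $P\succ0$ and $K$, and a constant $\rho\in(0,1)$, with
$$(A+BK)^\top P^+(A+BK)\preceq\rho^2P\quad\text{on }\mathcal G.\tag{9}$$
We keep these matrices and add a vector $d$ that points away from the active constraints.

**Lemma 2.** *Let Assumption 1 and (9) hold. Suppose that a continuous $d$ and a constant $\sigma\in(\rho,1)$ satisfy*
$$\|Dd-\sigma d_x^+\|_{P^+}<\sigma-\rho\quad\text{on }\mathcal G,\tag{10a}$$
$$G_jd+\|P^{-1/2}(I\ \ K^\top)G_j^\top\|<0\quad\text{for }j\in\mathcal I_0(\theta).\tag{10b}$$
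*Then (6) is a certificate. Such $d$ and $\sigma$ exist if some continuous $d^0$ and some $\sigma_0\in(\rho,1]$ satisfy*
$$Dd^0=\sigma_0(d^0_x)^+\quad\text{on }\mathcal G,\qquad G_jd^0<0\quad\text{for }j\in\mathcal I_0(\theta).\tag{11}$$

*Proof.* For $\zeta\in\mathcal T(\theta)$, (9) and (10a) give $\|D\zeta-\sigma d_x^+\|_{P^+}<\sigma$. Hence $D\zeta$ is interior to $\sigma S(\theta^+)\subseteq S(\theta^+)$. The left side of (10b) is the maximum of $G_j\zeta$ over $\mathcal T(\theta)$.

Given (11), compactness shows that $d=\mu d^0$ satisfies (10b) for large $\mu$. Then (10a) holds with $\sigma=\sigma_0$ if $\sigma_0<1$, and with $\sigma$ close to one otherwise. ∎

**Algorithm 1 (offline design).**

1. Compute $P$, $K$ and $\rho$ satisfying (9), as in [1].
2. Parameterize $d$ linearly and search over $\sigma\in(\rho,1)$. For fixed $\sigma$, (10) consists of second-order cone constraints in the coefficients, indexed by $\mathcal G$.
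3. Choose $\omega$, $c$ and $\bar s$ as in Lemma 1.

Online, the terminal cost is $cs^2$ with one additional variable $s$, and the terminal constraint is
$$\|x(N|t)-x_r-s\,d_x\|_{P}\le s\le\bar s.$$

**Remark 2.** If no constraint is ever active, $d=0$ satisfies (10). We then recover the terminal cost of [1] up to a scalar factor. In general, the certificate (6) is full if and only if $\|d_x\|_P<1$ everywhere.

### C. Periodic references and saturated inputs

We use the following condition on the constraints.

**(U)** Every $g_j$ that vanishes at some $r(\theta)$ is a convex function of $u$ alone, and these functions are all negative at a common point $\bar u$.

Under (U), convexity gives, for every $e$ and every $j\in\mathcal I_0(\theta)$,
$$G_j(\theta)\,(e,\bar u-u_r(\theta))\le g_j(\bar u)<0.\tag{12}$$

We call the references *$T$-periodic* if each $\theta$ has a unique successor $\tau\theta$ and $\tau^T$ is the identity. The map $\tau$ is then continuous, because its graph is compact.

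**Theorem 2.** *Let Assumption 1 hold. Assumption 2 is satisfied by ellipsoidal certificates in each of the following cases.*

*(a) The references are $T$-periodic, and (9) and (U) hold. Here $\Theta$ is covered by at most $n+1$ compact invariant sets, with one certificate on each.*

*(b) The references are $T$-periodic and (9) holds. Along each reference, the linearization has a $T$-periodic solution with $G_j\zeta(t)<0$ for all $t$ and all active $j$.*

*(c) Condition (U) holds, and every $A(\theta)$ is invertible. Along each admissible sequence, the linearization is controllable from time $0$ in finitely many steps. Here the certificate uses a finite preview.*

The condition in (b) is the inequality part of the Mangasarian–Fromovitz constraint qualification for periodic orbits, and it covers state constraints. Case (c) covers nonperiodic bang-bang references.

*Proof.* **Part I: Case (a).** Let $\chi_\theta$ be the characteristic polynomial of $\Phi(\theta)=A(\tau^{T-1}\theta)\cdots A(\theta)$. It is continuous in $\theta$ and invariant under $\tau$. Fix distinct numbers $\sigma_0,\dots,\sigma_n\in(\rho,1)$. Let $\Theta_i$ be the set of $\theta$ for which the index $i$ maximizes $|\chi_\theta(\sigma_i^T)|$. These sets are compact and invariant, and they cover $\Theta$. Since $\chi_\theta$ has at most $n$ roots, $\sigma_i^TI-\Phi(\theta)$ is invertible on $\Theta_i$.

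Put $d^0_u=\bar u-u_r$. On $\Theta_i$, the periodic linear equation
$$\sigma_i\,d^0_x(\tau\theta)=A(\theta)d^0_x(\theta)+B(\theta)d^0_u(\theta)$$
then has a unique solution, and this solution is continuous. By (12), it satisfies (11), so Lemma 2 applies on $\Theta_i$. Assign each orbit to the first set that contains it, and take the worst of the finitely many constants in Assumption 2.

**Part II: Case (b).** Write $v(t)=K(\tau^t\theta)e(t)+w_t$ with a $T$-periodic sequence $w$. By (9), the closed-loop monodromy matrix has spectral radius below one. So each $w$ determines a unique periodic solution, which is linear in $w$ and continuous in $\theta$.

For each $\theta$, the set of $w$ that give the required strict inequalities is nonempty and convex. Each such $w$ also works near $\theta$, because inactive constraints stay inactive nearby. A partition of unity therefore gives strictly inward periodic solutions $\zeta(t;\theta)$ that are continuous in $\theta$. The function
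$$d^0(\theta)=\sum_{t=0}^{T-1}\zeta(t;\tau^{-t}\theta)$$
satisfies (11) with $\sigma_0=1$.

**Part III: Case (c).** The admissible sequences form a compact space in the product topology. Those that are controllable in $\nu$ steps form an open subset, which grows with $\nu$ because $A$ is invertible. Hence one $\nu$ works for all sequences.

Let $\bar a\ge1$ bound $\|A^{-1}\|$, and fix $0<\rho<\sigma<1/\bar a$. For a preview $(\theta_0,\dots,\theta_L)$ with $L\ge\nu$, write $A_k=A(\theta_k)$ and $B_k=B(\theta_k)$. Following the minimum energy construction of [21], define
$$\|e\|_P^2=\min\Big\{\sum_{k=0}^{\nu-1}\rho^{-2k}\|v_k\|^2\ \Big|\ e_0=e,\ e_{k+1}=A_ke_k+B_kv_k,\ e_\nu=0\Big\},$$
and let $Ke$ be the optimal $v_0$. Controllability makes $P$ and $K$ continuous, and invertibility gives $P\succ0$. Shifting the minimizer and appending a zero input proves (9).

Now set
$$d_u=\mu(\bar u-u_r(\theta_0)),\qquad d_x=-\mu\sum_{k=0}^{L}\sigma^kA_0^{-1}\cdots A_k^{-1}B_k(\bar u-u_r(\theta_k)).$$
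By (12), (10b) holds for a large $\mu$ that does not depend on $L$. The sums telescope:
$$Dd-\sigma d_x^+=\mu\sigma^{L+1}A_1^{-1}\cdots A_{L+1}^{-1}B_{L+1}(\bar u-u_r(\theta_{L+1})).$$
This is uniformly $O((\bar a\sigma)^L)$, so (10a) holds for large $L$. In all three cases, Lemmas 2 and 1 finish the proof. ∎

## IV. Necessity of the conditions

A *causal controller* chooses $u(t)$ as an arbitrary function of $\theta(0),\dots,\theta(t)$ and $e(0),\dots,e(t)$. It may be nonlinear and discontinuous. Controllers with finite preview are included through Remark 1.

### A. From arbitrary convex sets to polytopes

**Lemma 3.** *Let Assumption 1 hold. If a uniformly bounded family $\mathcal T$ has margin $\beta$, then a polyhedral certificate exists. It can be chosen full if $\beta\mathbb B\subseteq S(\theta)$ for all $\theta$.*

*Proof.* Put $\eta=\beta/4$, and let $b$ bound the sets $\mathcal T(\theta)$. Choose $\delta\in(0,\beta]$ such that, over distances of at most $\delta$, the maps $D$ and $G_j$ vary by at most $\eta/b$, and $g_j\circ r$ varies by at most $\beta$. Take a finite continuous partition of unity $\phi_i$, with $\phi_i$ supported within distance $\delta$ of a point $\theta_i$.

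Let $\mathcal T_i\subseteq\mathcal T(\theta_i)$ be a finite $\eta$-net. Let $\mathcal O\subset\mathbb R^n\times\{0\}$ be an $n$-dimensional cube centered at zero, so small that $\|Do\|\le\eta$ and $|G_jo|\le\eta$ for all $o\in\mathcal O$. Define
$$\tilde{\mathcal T}(\theta)=\sum_i\phi_i(\theta)\operatorname{conv}\mathcal T_i+\mathcal O.$$
This is the convex hull of finitely many continuous functions, and the associated set $\tilde S(\theta)$ has interior points. We claim that
$$\bigcap_{i:\,\phi_i(\theta)>0}S(\theta_i)\subseteq\tilde S(\theta)+\eta\mathbb B.\tag{13}$$
A nonzero $y$ in the intersection can be written as $y=s_ie_i$, with $s_i\in(0,1]$ and $(e_i,v_i)\in\mathcal T(\theta_i)$. Then $y=s\sum_i\phi_i(\theta)e_i$, where $s=(\sum_i\phi_i(\theta)/s_i)^{-1}\le1$. Replacing each $(e_i,v_i)$ by a nearest net point proves (13).

Let $(\theta,\theta^+)\in\mathcal G$ and $\zeta=\sum_i\phi_i(\theta)\zeta_i+o\in\tilde{\mathcal T}(\theta)$. The point $y=\sum_i\phi_i(\theta)D(\theta_i)\zeta_i$ is within $2\eta$ of $D(\theta)\zeta$. Whenever $\phi_i(\theta)\phi_l(\theta^+)>0$, we have $(\theta_i,\theta_l)\in\mathcal G_\beta$. By (7) and convexity, $y+\beta\mathbb B\subseteq S(\theta_l)$ for every $l$ with $\phi_l(\theta^+)>0$.

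Thus (13) gives $D(\theta)\zeta+2\eta\mathbb B\subseteq\tilde S(\theta^+)+\eta\mathbb B$. Comparing support functions, we obtain $D(\theta)\zeta+\eta\mathbb B\subseteq\tilde S(\theta^+)$.

If $j\in\mathcal I_0(\theta)$ and $\phi_i(\theta)>0$, then $j\in\mathcal I_\beta(\theta_i)$. Hence $G_j(\theta)\zeta\le-\beta+2\eta<0$. Finally, if $\beta\mathbb B\subseteq S(\theta)$ for all $\theta$, then (13) gives $3\eta\mathbb B\subseteq\tilde S(\theta)$. ∎

### B. Exponential stability

**Definition 2.** The references are *locally trackable* if there are $c_0,C>0$, $\rho\in(0,1)$ and a causal controller with the following property. For every admissible sequence and every $\|e(0)\|\le c_0$, the constraints hold and $\|\zeta(t)\|\le C\rho^t\|e(0)\|$ for all $t$.

We use a constraint qualification for the description of $\mathcal Z$.

**(CQ)** For each $\theta$, some $\zeta$ satisfies $G_j(\theta)\zeta<0$ for all $j\in\mathcal I_0(\theta)$.

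It does not involve the dynamics. It holds, for example, if the $g_j$ are convex and negative at a common point.

**Theorem 3.** *Let Assumption 1 and (CQ) hold. The following statements are equivalent.*

1. *The references are locally trackable.*
2. *A full polyhedral certificate exists.*
3. *Assumption 2 holds with full ingredients.*

*In this case, the MPC scheme (4) is recursively feasible and uniformly exponentially stable for every $N\ge1$.*

*Proof.* Lemma 1 gives 2 ⇒ 3, and the controller $k_f$ gives 3 ⇒ 1. The last statement is Theorem 1. It remains to prove 1 ⇒ 2.

**Part I: A strictly inward solution.** Fix $\theta$ and a vector $(\bar e,\bar v)$ from (CQ). Apply the controller to $e(0)=-\delta\bar e$. The quotients $v(0)/\delta$ are bounded as $\delta\downarrow0$. Any cluster point $v'$ satisfies $G_j(\theta)(-\bar e,v')\le0$ for active $j$. Therefore $G_j(\theta)(0,\bar v+v')<0$, so the input alone can move inward.

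The same input works near $\theta$. By compactness, there is a bounded function $v^{\rm in}$ with $G_j(\theta)(0,v^{\rm in}(\theta))\le-1$ for all $\theta$ and all $j\in\mathcal I_0(\theta)$.

Let $\zeta^0=(e^0,v^0)$ solve the linearization with $e^0(0)=0$ and $v^0(t)=\Lambda^tv^{\rm in}(\theta(t))$. Let $\bar a$ bound $\|A\|$, $\|B\|$ and $\|v^{\rm in}\|$. For $\Lambda>\bar a$,
$$\|e^0(t)\|\le\Lambda^t\bar a^2/(\Lambda-\bar a).$$
So for large $\Lambda$ we have $G_j\zeta^0(t)\le-1/2$ for all $t$ and all active $j$. This solution depends causally on $\theta(\cdot)$.

**Part II: A finite horizon problem.** Put $\mathcal W_0=\Theta\times\operatorname{int}\mathbb B$. Let $\mathcal W_{k+1}$ consist of all $(\theta,e)$ for which some $\zeta=(e,v)$ satisfies
$$\|\zeta\|<C+1,\qquad G_j(\theta)\zeta<0\ \ \forall j\in\mathcal I_0(\theta),\qquad(\theta^+,D(\theta)\zeta)\in\mathcal W_k\ \ \forall(\theta,\theta^+)\in\mathcal G.$$
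Choose $T\ge1$ with $C\rho^T\le1/2$. We show that $\Theta\times\mathbb B\subseteq\mathcal W_T$.

Choose $\eta>0$ with $\eta\|\zeta^0(t)\|\le1/4$ for $t\le T$ and all admissible sequences. For $\|e\|\le1$, let $\zeta^\delta=(e^\delta,v^\delta)$ be the nonlinear closed loop started from $\delta e$. Apply the causal input $v^\delta/\delta+\eta v^0$ to the linearization, started from $e$.

Since $\|\zeta^\delta\|\le C\delta$, the resulting solution equals $\zeta^\delta/\delta+\eta\zeta^0+o(1)$ for $t\le T$ as $\delta\downarrow0$, uniformly over admissible sequences. Feasibility of $\zeta^\delta$ gives $G_j\zeta^\delta/\delta\le o(1)$ for active $j$. For small $\delta$, the linear solution therefore satisfies $\|\zeta(t)\|<C+1$, $G_j\zeta(t)<0$ for active $j$, and $\|e(T)\|<1$. By causality, backward induction gives $(\theta(t),e(t))\in\mathcal W_{T-t}$.

**Part III: A uniform margin.** Suppose that $\mathcal W_k$ is open, and take $(\theta,e)\in\mathcal W_{k+1}$ with its input $v$. The successors $(\theta^+,D(\theta)\zeta)$ form a compact subset of $\mathcal W_k$, so they have a compact neighborhood $\mathcal N\subseteq\mathcal W_k$.

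Because $\mathcal G$ is compact, there is $\beta>0$ such that, for all $(\theta',e')$ near $(\theta,e)$, the vector $\zeta'=(e',v)$ satisfies $\|\zeta'\|<C+1$ and
$$G_j(\theta')\zeta'\le-\beta\ \ \forall j\in\mathcal I_\beta(\theta'),\qquad\{\theta^+\}\times(D(\theta')\zeta'+\beta\mathbb B)\subseteq\mathcal N\ \ \forall(\theta',\theta^+)\in\mathcal G_\beta.\tag{14}$$
In particular, all $\mathcal W_k$ are open, by induction.

Start from $\mathcal K_T=\Theta\times\mathbb B$ and take finite subcovers. This produces compact sets $\mathcal K_k\subseteq\mathcal W_k$ for $k=T,\dots,0$, and a common $\beta\le1$, such that each point of $\mathcal K_k$, $k\ge1$, has an input satisfying (14) with $\mathcal N=\mathcal K_{k-1}$.

Let $\mathcal T(\theta)$ be the convex hull of all these pairs $(e,v)$ with $(\theta,e)\in\mathcal K_k$ and $1\le k\le T$. Since $\mathcal K_0\subseteq\mathcal K_T$, this bounded family has margin $\beta$. Also $\mathbb B\subseteq S(\theta)$, so Lemma 3 gives statement 2. ∎

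### C. Tracking from one side

On the boundary, local trackability often fails although conic ingredients exist. We now characterize certificates that need not be full. For this purpose, consider the perturbed error system
$$e(t+1)=f(r(\theta(t))+\zeta(t))-f(r(\theta(t)))+w(t),\qquad\|w(t)\|\le\varepsilon\|e(t)\|,\qquad(\theta(t),\theta(t+1))\in\mathcal G_\varepsilon.\tag{15}$$

**Definition 3.** The references are *robustly trackable* if there are $\varepsilon,C>0$ with the following property. For every $\theta(0)$ there are arbitrarily small $e(0)\ne0$, each with a causal controller, such that all solutions of (15) satisfy
$$\|\zeta(t)\|\le C\|e(k)\|\quad\text{for }k\le t,\qquad g_j(r+\zeta(t))\le g_j(r)-\varepsilon\|e(t)\|\quad\text{for }j\in\mathcal I_\varepsilon(\theta(t)),\tag{16}$$
where $r=r(\theta(t))$.

This definition accounts for small errors in $f$ and $g_j$ under which the reference stays feasible. Such errors generate $w$, change the reachable references slightly, and can activate a nearly active constraint. The definition requires neither a neighborhood of initial errors nor convergence.

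The next lemma reduces polytopes to ellipsoids. Its proof uses the classical forgetting property of products of positive matrices [22].

**Lemma 4.** *Let Assumption 1 hold. If a polyhedral certificate exists, then an ellipsoidal certificate with some finite memory $M$ exists.*

*Proof.* **Part I: A positive representation.** Collect the $p$ generating functions as the columns of $Z(\theta)$. Let $E(\theta)$ be its first $n$ rows and $F(\theta)$ the remaining ones. Then $S(\theta)=E(\theta)\Delta$ with $\Delta=\{\xi\ge0\mid\mathbf 1^\top\xi\le1\}$, and $E$ has full row rank.

A surjective linear map sends the interior of a convex body onto the interior of its image [23, Thm. 6.6]. So (5) provides, for each pair in $\mathcal G$, a matrix $H$ with positive entries, column sums below one, and
$$DZ=E^+H.\tag{17}$$
If $H_0$ works at one pair, then $H_0+(E^+)^\dagger(DZ-E^+H_0)$ works nearby, where $\dagger$ denotes the pseudoinverse. The conditions are convex in $H$, so a partition of unity makes $H$ continuous on $\mathcal G$. Hence there is $\eta>0$ such that all entries of $H$ are at least $\eta$ and all column sums are at most $1-\eta$.

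**Part II: Two recursions.** Along an admissible sequence $\theta_0,\theta_1,\dots$, put $H_t=H(\theta_t,\theta_{t+1})$ and $\varrho=1-\eta/2$. Starting from $\pi_0=\mathbf 1/p$ and $W_0=I$, define
$$\begin{aligned}\sigma_t&=\mathbf 1^\top H_t\pi_t,&\pi_{t+1}&=H_t\pi_t/\sigma_t,\\ \Gamma_t&=H_t/\sigma_t-\eta\,\pi_{t+1}\mathbf 1^\top,\qquad&W_{t+1}&=I+\varrho^{-2}\Gamma_tW_t\Gamma_t^\top.\end{aligned}$$
Then $\sigma_t\in[\eta,1-\eta]$, $\mathbf 1^\top\pi_t=1$ and $\pi_t\ge\eta\mathbf 1$. Moreover, $\Gamma_t\ge0$ and $\Gamma_t\pi_t=(1-\eta)\pi_{t+1}$.

It follows that the entries of $\Gamma_{t,k}:=\Gamma_{t-1}\cdots\Gamma_k$ sum to at most $(1-\eta)^{t-k}/\eta$ for $t>k$. With $\Gamma_{t,t}=I$, the terms of
$$W_t=\sum_{k=0}^t\varrho^{-2(t-k)}\Gamma_{t,k}\Gamma_{t,k}^\top\tag{18}$$
therefore decay geometrically in $t-k$, and $W_t\succeq I$ is uniformly bounded.

Let primes denote the same recursions started at $\theta_1$ instead of $\theta_0$. By induction, $\pi_t'$ is a positive multiple of $c_t\pi_t+\Gamma_{t,1}\pi_1'$, where
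$$c_1=0,\qquad c_{t+1}=c_t+\eta\mathbf 1^\top\Gamma_{t,1}\pi_1'.$$
Since $c_t\ge\eta$ for $t\ge2$, we get $\pi_t'-\pi_t\to0$, uniformly over admissible sequences. Consequently $\Gamma_t'-\Gamma_t\to0$ uniformly. The geometric bound on the terms of (18) then gives $W_t'-W_t\to0$ uniformly.

**Part III: The certificate.** For a window $(\theta_0,\dots,\theta_t)$ with $t\le M$, let $\pi=\pi_t$ and $W=W_t$, and evaluate $E,F,Z$ at $\theta_t$. Define
$$P=(EWE^\top)^{-1},\qquad U=WE^\top P,\qquad K=FU,\qquad d=\mu Z\pi.$$
These functions are continuous. The matrices $P$, $P^{-1}$ and $U$ are bounded independently of $M$. We have $EU=I$ and $\|Uy\|_{W^{-1}}=\|y\|_P$. Thus the elements of (6) are $\zeta=Z(\mu\pi+Uy)$ with $\|y\|_P\le1$.

First let $t<M$, so that the successor window is $(\theta_0,\dots,\theta_{t+1})$. By (17),
$$D\zeta=s^+d_x^++\sigma_tE^+\Gamma_tUy,\qquad s^+:=\sigma_t\big(1+\eta\mathbf 1^\top Uy/\mu\big).$$
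We have $(E^+)^\top P^+E^+\preceq W_{t+1}^{-1}$. The recursion for $W$ and a Schur complement give $\Gamma_t^\top W_{t+1}^{-1}\Gamma_t\preceq\varrho^2W_t^{-1}$. Hence
$$\|D\zeta-s^+d_x^+\|_{P^+}\le\varrho\sigma_t\le\sigma_t-\eta^2/2.$$

Fix $\mu$, independently of $M$, so large that $|s^+-\sigma_t|\le\eta^2/4$ and $G_j\zeta<0$ for active $j$. The latter is possible because $G_jZ\pi$ is uniformly negative and $Uy$ is bounded. Then $0<s^+<1$ and
$$\|D\zeta-s^+d_x^+\|_{P^+}\le s^+-\eta^2/4,\tag{19}$$
which implies $D\zeta\in\operatorname{int}S^+$.

For $t=M$, the successor window drops $\theta_0$. This replaces $\pi_{M+1}$ and $W_{M+1}$ by their primed versions. By Part II, the left side of (19) changes by less than $\eta^2/4$ once $M$ is large. So (5) holds for all windows. ∎

**Theorem 4.** *Let Assumption 1 hold. The following statements are equivalent.*

1. *The references are robustly trackable.*
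2. *A polyhedral certificate exists.*
3. *An ellipsoidal certificate with finite memory exists.*

*In this case, Assumption 2 holds, and Theorem 1 applies for every $N\ge1$.*

*Proof.* Lemma 4 gives 2 ⇒ 3, and Lemma 1 gives the last statement.

**Part I: 1 ⇒ 2.** For each $\theta(0)$, fix an initial error and its controller from Definition 3. Take the error so small that the Taylor remainders of $f$ and $g_j$ are at most $\varepsilon\|\zeta\|/(2C)$ for $\|\zeta\|\le C\|e(0)\|$. By (16), they are then at most $\varepsilon\|e(t)\|/2$ along all solutions.

Consider a finite history of one of these closed loops that ends at $(\theta,e)$ with $e\ne0$. Let $\zeta=(e,v)$ contain the input chosen there. Let $\nu$ be the supremum of the present and future error norms over all continuations of the history. By (16), $\|e\|\le\nu\le C\|e\|$.

Let $\mathcal T(\theta)$ be the convex hull of all vectors $\zeta/\nu$ obtained in this way at $\theta$. It is nonempty and bounded by $C$.

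Take $(\theta,\theta^+)\in\mathcal G_\varepsilon$ and $e^+\in D(\theta)\zeta+\frac12\varepsilon\|e\|\mathbb B$. Some $w$ allowed in (15) produces exactly $e^+$. If $e^+\ne0$, the extended history has $\nu^+\le\nu$, so $e^+\in\nu S(\theta^+)$. This inclusion is trivial if $e^+=0$.

Moreover, (16) gives $G_j(\theta)\zeta\le-\varepsilon\|e\|/2$ for $j\in\mathcal I_\varepsilon(\theta)$. Dividing by $\nu$ and taking convex combinations shows that $\mathcal T$ has margin $\varepsilon/(2C)$. Lemma 3 gives statement 2.

**Part II: 3 ⇒ 1.** Take $\beta,b,\lambda,\bar s$ from the proof of Lemma 1, applied to the space of windows. Consider a sequence with consecutive pairs in $\mathcal G_\varepsilon$. By compactness, each of its segments with at most $M+2$ entries is within $\delta(\varepsilon)$ of an admissible segment, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $\bar\theta(t)$ be an admissible window of the same length that is nearest to the observed window at time $t$. This choice is causal. For small $\varepsilon$, the following hold.

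- The pair $(\bar\theta(t),\bar\theta(t+1))$ is within $\beta$ of an admissible pair of windows.
- $\mathcal I_\varepsilon(\theta(t))\subseteq\mathcal I_\beta(\bar\theta(t))$.
- The Jacobians of $f$ and $g_j$ at $\theta(t)$ and $\bar\theta(t)$ differ by at most $\beta/(4b)-\varepsilon$.

Put $s(t)=\gamma(e(t),\bar\theta(t))$. Choose a small $e(0)\ne0$ in the cone from Lemma 1, so that $s(0)\le\|e(0)\|/\beta\le\bar s$. At each time, choose $v(t)$ with $\zeta(t)\in s(t)\mathcal T(\bar\theta(t))$.

While $s(t)\le\bar s$, the constraint inequality in (16) follows from (7). The Taylor remainder, the Jacobian mismatch and the disturbance together give
$$\|e(t+1)-D(\bar\theta(t))\zeta(t)\|\le\beta s(t)/2.$$
By (7) and (8), $s(t+1)\le\min\{\lambda s(t),\,2\|e(t+1)\|/\beta\}$. By induction, $s(t)\le\bar s$ for all $t$, and
$$\|\zeta(t)\|\le(2b/\beta)\lambda^{t-k}\|e(k)\|\quad\text{for all }k\le t.$$
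This proves (16). ∎

**Remark 3.** Theorems 3 and 4 are existence results and give no bound on the number of vertices or on $M$. Algorithm 1 searches a convex subclass of the ellipsoidal certificates, with given $P,K$ and constant $\sigma$. We do not claim that this subclass is exhaustive.

## V. Examples

### A. Inverted pendulum with all constraints allowed to be active

For a step size $h\in(0,1)$, consider
$$x_1^+=x_1+hx_2,\qquad x_2^+=x_2+h(\sin x_1+u),\qquad\mathcal Z=[-1,1]^2\times[-\tfrac12,\tfrac12].$$
Let $\theta=r$, and let $\Theta$ consist of all points of $\mathcal Z$ from which an infinite feasible trajectory starts. Thus every feasible trajectory is an admissible reference.

The gain $K=(-1-\cos x_{r,1},\ -2)$ makes $A+BK$ constant, with double eigenvalue $1-h$. So (9) holds with a constant $P$ for any $\rho\in(1-h,1)$. Take
$$d_x^0=-x_r,\qquad d_u^0=x_{r,1}\cos x_{r,1}-\sin x_{r,1}-u_r.$$
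Substitution gives $Dd^0=(d^0_x)^+$. The vector $d^0_x$ points strictly inward at every state bound. The same holds for $d_u^0$ at the input bounds, because
$$|x\cos x-\sin x|\le|x|^3/3<1/2\quad\text{for }|x|\le1.$$
Hence (11) holds with $\sigma_0=1$. One ellipsoidal certificate, without preview or memory, covers all feasible references.

Full ingredients do not exist here. Consider the equilibrium $r=(\pi/6,0,-1/2)$ and the initial state $(\pi/6+\delta,0)$ with small $\delta>0$. For $x_1\in(\pi/6,1]$, we have $\sin x_1+u>0$ for every feasible input. The velocity therefore increases until the bound $x_1\le1$ is violated. No valid terminal set contains this $x_r$ in its interior, so [1, Ass. 2] cannot be satisfied for any horizon.

### B. Limits of first-order conditions

Consider the two scalar systems
$$f_\pm(x,u)=\max\{0,u_2\}^3\,x\pm x^2+u_1,\qquad\mathcal Z=[-1,1]\times[0,1]\times[-3,3].$$
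The references are $r=(0,0,\theta)$, where $\theta$ switches arbitrarily in $\{-2,2\}$. Both systems have the Jacobians $A(\theta)\in\{0,8\}$ and $B=(1\ \ 0)$. They satisfy (9) and (U), and their linearization is controllable in one step.

For $f_-$, Assumption 2 holds. Take $V_f=cx^2$ for $x\le0$ and $V_f=\infty$ otherwise, with $c$ large and $\alpha$ small. The input $k_f=(x^2-A(\theta)x,\ \theta)$ is feasible and gives $x^+=0$.

For $f_+$, Assumption 2 fails with any preview or memory. Take $\theta(\cdot)=(-2,2,2,\dots)$ and a feasible trajectory with $x(0)\ne0$ and $\|v(t)\|\le1$ for all $t$. Then $x(1)\ge x(0)^2>0$, and $x(t+1)\ge x(t)$ for $t\ge1$. This is incompatible with Theorem 1(b),(c).

Consequently, neither periodicity in Theorem 2(a) nor invertibility in Theorem 2(c) can be omitted. Moreover, no condition on the Jacobians along the references can characterize Assumption 2 itself. A first-order characterization of one-sided tracking needs a qualification such as the robustness in Theorem 4.

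## VI. Conclusion

Reference generic terminal ingredients extend to references on the constraint boundary when the terminal set is allowed to be a truncated cone. Under (CQ), full polyhedral ingredients exist exactly when some causal controller achieves uniform local exponential tracking. Ellipsoidal certificates with finite memory exist exactly when robust one-sided tracking is possible. Under convex input constraints with a strictly feasible point, certificates exist for periodic references satisfying (9) and, with finite preview, for controllable linearizations with invertible state matrix.

The closed-loop guarantees are nominal. Persistent disturbances and quantitative bounds on the memory remain open.
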